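# Sharp Recovery Bounds for Group Logistic Regression with $l_{p,q}$ Regularization under Bounded Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case accuracy of the global minimizers of logistic regression with $l_{p,q}$ regularization, where $0<q<1\le p\le2$. The design is fixed, has bounded entries and normalized groups, and satisfies a group restricted eigenvalue condition. The true logits are bounded, at most $S$ groups of size $m$ are active, where $S\ge3$, and the dimension satisfies $n^2\le d\le\exp(n^{q/8})$. Put $\eta^2=S\max\{m,m^\theta\ln d\}/n$ with $\theta=q(2-p)/(p(2-q))$. For large $n$ and small $\eta$, the worst-case Euclidean error under the best tuning has the order
$$\min\Big\{1,\ \eta\max\{1,\eta\sqrt{Sm}\}^{1/(1-q)}\Big\}.$$
The lower bound comes from one well-conditioned design and holds for all penalty levels at once. For $m=1$, uniform consistency holds exactly when $n\gg S^{(3-q)/(2-q)}\ln d$. For $m=1$ and a comparable range of dimensions, we also prove that uniformly consistent estimation of the logits requires $n\gg S^{3/2}\ln d$ for every coordinatewise concave nondecreasing penalty, and $n\gtrsim S^2\ln d$ for the LASSO.

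**Keywords:** logistic regression; group sparsity; $l_{p,q}$ regularization; oracle inequality; recovery bound; lower bound

**MSC:** 62J07; 62J12

## 1. Introduction

Explanatory variables often come in groups, of which only a few affect the response. The group LASSO [1,2] and the group bridge [3] exploit this structure, and both use a penalty of the form
$$\Omega(\beta):=\|\beta\|_{p,q}^q=\sum_{i=1}^r\|\beta_{\mathcal G_i}\|_p^q .$$
We take $r$ groups of common size $m$, put $d=rm$, and assume $0<q<1\le p\le2$.

For noiseless least squares, Hu et al. [4] bounded the squared recovery error by a multiple of $\lambda^{2/(2-q)}$, where $\lambda$ is the penalty level. Their assumption was a group restricted eigenvalue condition (GREC). Noisy linear models without groups were treated in [5,6]. Zhang, Wei and Liu [7] carried the approach of [4] over to the model
$$\min_\beta\ f(\beta)+\lambda\Omega(\beta),\qquad f(\beta)=\frac1n\sum_{i=1}^n\big[b(X_i\beta)-y_iX_i\beta\big],\qquad b(t)=\ln(1+e^t),\tag{1}$$
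where $X_i$ is the $i$-th row of $X\in\mathbb R^{n\times d}$. Their proofs use one positive lower bound for the Hessian of $f$ on the whole segment between the target and the estimate. The logistic loss, however, grows only linearly far from the target. We ask what the best possible bound for (1) is when the curvature has to be derived from conditions on the design.

The same difficulty arises for other penalties, where it is usually avoided in one of three ways. The rows may be assumed sub-Gaussian [8–10]. The fitted logits may be constrained to a bounded interval [11]. For bounded designs, one may also take $n$ so large that the estimate stays where the loss is nearly quadratic [11–13]. With $S$ active variables, the last approach requires $n\gtrsim S^2\ln d$. The closest lower bounds known to us [14,15] concern linear regression and obtain slow rates from poorly conditioned designs.

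We use none of these three devices. The design is fixed, and the labels are independent with $\mathbb P(y_i=1)=b'(X_i\bar\beta)$. Our target is this data-generating vector $\bar\beta$, whereas [7] compares with a sparse minimizer of $f$. If $\bar\beta$ has at most $S$ nonzero groups, set
$$s=Sm,\qquad \eta^2=\frac Sn\max\{m,\,m^\theta\ln d\},\qquad\theta=\frac{q(2-p)}{p(2-q)},\qquad \rho=\eta\max\{1,\eta\sqrt s\}^{\frac1{1-q}}.\tag{2}$$
For $p=2$, $\eta$ is the familiar rate for group sparse regression.

For bounded, normalized designs with the GREC and bounded true logits, we show that the worst-case error of (1) under the best tuning has the order $\min\{1,\rho\}$. This holds in the parameter range (14) below. Nonconvexity therefore gives consistency polynomially beyond the range $n\gtrsim S^2\ln d$, but at a slower rate that no tuning can improve. For example, take $m=1$, $q=1/2$ and $n\asymp S^{9/5}\ln d$. Then $\eta\asymp S^{-2/5}$, the worst-case error of (1) has the order $S^{-1/5}$, and the LASSO can fail to estimate the logits consistently.

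The paper is organized as follows. Section 2 proves an oracle inequality and a global recovery bound. Section 3 constructs a design, and Section 4 uses it to obtain matching lower bounds and a lower bound for general concave penalties. Section 5 concludes.

We use the following notation. Write $\|v\|_n=\|v\|_2/\sqrt n$. For a set $\mathcal J$ of groups, $\delta_{\mathcal J}$ is the restriction of $\delta$ to these groups, and $\mathcal S$ is the set of nonzero groups of $\bar\beta$. Put
$$\varepsilon_i=y_i-\mathbb Ey_i,\qquad\Delta(\delta)=f(\bar\beta+\delta)-f(\bar\beta),\qquad D(\delta)=\mathbb E\Delta(\delta),$$
so that $D$ is the excess risk function. Let
$$\tau=\sqrt{\frac{\ln d}n},\qquad\lambda_*=\max\{\tau^{2-q},\,m^{1-q/p}n^{q/2-1}\},\qquad W=Sm^{q/p}s^{-q/2}.$$
We always take $n\ge2$ and $d\ge3$. Direct calculation gives
$$\lambda_*W=\eta^{2-q},\qquad\max\{\tau^2,s/n\}\le\eta^2\le s\tau^2.\tag{3}$$
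Define $h(t)=\min\{t^2,|t|\}$ and, for $t\ge0$, $H(t)=\min\{t^2,t/\sqrt s\}$. Note that $KH(t)\le H(Kt)\le K^2H(t)$ for $K\ge1$. Unless stated otherwise, positive constants $c,C,n_0,\dots$ depend only on $q$ and on the modulus $\phi$ of Definition 1.

## 2. Theoretical Analysis

The results on model (1) in this section assume the following.

**(A1)** $|X_{ij}|\le1$ for all $i,j$, and $\|X\delta\|_n\le\|\delta\|_2$ whenever $\delta$ is supported on one group.

**(A2)** $|\mathcal S|\le S$ and $\|X\bar\beta\|_\infty\le1$.

We begin with inequalities for the penalty. The function $\Omega$ is subadditive and satisfies $\sum_i\|\delta_{\mathcal G_i}\|_2\le\Omega(\delta)^{1/q}$ and $\Omega(\delta)\le\sum_j|\delta_j|^q$. If $\delta$ has at most $k$ nonzero groups, Hölder's inequality gives
$$\Omega(\delta)\le m^{q/p-q/2}k^{1-q/2}\|\delta\|_2^q.\tag{4}$$
For $k=S$, the coefficient equals $W$. Define the cone
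$$\mathcal C=\{\delta:\ \Omega(\delta_{\mathcal J^c})\le3\,\Omega(\delta_{\mathcal J})\text{ for some }\mathcal J\text{ with }|\mathcal J|\le S\}.$$

**Lemma 1.** *Every $\delta\in\mathcal C$ satisfies $\Omega(\delta)\le4W\|\delta\|_2^q$ and $\|\delta\|_1\le4\sqrt s\,\|\delta\|_2$.*

**Proof.** The first claim follows from (4). With $t_i=\|\delta_{\mathcal G_i}\|_p$, we have $\sum t_i^2\le m^{2/p-1}\|\delta\|_2^2$. Hölder's inequality then gives
$$\|\delta\|_1\le m^{1-1/p}\sum t_i\le m^{1-1/p}\Big(\sum t_i^q\Big)^{\frac1{2-q}}\Big(\sum t_i^2\Big)^{\frac{1-q}{2-q}}\le4\sqrt s\,\|\delta\|_2.\qquad\square$$

The next lemma identifies $\lambda_*$ as the noise level of the penalty. Its proof combines code lengths with random rounding, a method used by Barron et al. [16].

**Lemma 2.** *Let $\Psi$ be a random $C^2$ function on $\mathbb R^d$ such that $\mathbb Ee^{\Psi(\delta)}\le1$ and $\nabla^2\Psi(\delta)\succeq-nM$ for all $\delta$. Here $M$ is a fixed positive semidefinite matrix whose diagonal group blocks have norm at most $K$. Then there is a random variable $Z>0$ with $\mathbb EZ\le e$ such that*
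$$\Psi(\delta)\le C(q,K)\,n\lambda_*\Omega(\delta)+\ln Z\qquad\text{for all }\delta.$$
*In particular, $\ln Z\le2\ln d$ with probability at least $1-1/d$.*

**Proof.** For $j\ge1$ and $0<x<1$, the number of $k\in\mathbb Z^m$ with $\|k\|_1=j$ is at most $x^{-j}(1+2x/(1-x))^m$. Take $x=j/(m+j)$ and use $\ln(1+u)\le u^a/a$ for $0<a\le1$. The logarithm of this number is then at most
$$j\ln(1+m/j)+m\ln(1+2j/m)\le Cm^{1-q}j^q.$$
Set $L(0)=0$ and $L(k)=\ln d+C'm^{1-q}\|k\|_1^q$ for $k\ne0$. For large $C'$, we have $\sum_{k\ne0}e^{-L(k)}\le1/d$.

Given $0\ne z\in\mathbb R^m$, let $\pi=\min\{1,\|z\|_p/\sqrt{\ln d}\}$. With probability $1-\pi$, set $k=0$. With probability $\pi$, obtain $k$ by rounding each coordinate of $z/\pi$ to an adjacent integer without bias. Then $\mathbb Ek=z$.

In the second branch, $\|k\|_1$ has mean $\|z\|_1/\pi$, and the total rounding variance is at most
$$\min\{m,\|z\|_1/\pi\}\le m^{1-q}(\|z\|_1/\pi)^q.$$
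Also $(1/\pi-1)\|z\|_2^2\le\pi\ln d$, since $\|z\|_2\le\|z\|_p$. By Jensen's inequality,
$$\begin{aligned}\mathbb E\big[\|k-z\|_2^2+L(k)\big]&\le2\pi\ln d+Cm^{1-q}\|z\|_1^q\\&\le C\big[(\ln d)^{1-q/2}+m^{1-q/p}\big]\|z\|_p^q.\end{aligned}\tag{5}$$
For $z=0$, take $k=0$.

Extend $L$ additively over groups to $\mathbb Z^d$, and put $Z=\sum_{k\in\mathbb Z^d}e^{\Psi(k/\sqrt n)-L(k)}$. Then $\mathbb EZ\le(1+1/d)^r\le e$, and $\Psi(k/\sqrt n)\le L(k)+\ln Z$ for every $k$.

Now fix $\Psi$ and round the groups of $z=\sqrt n\,\delta$ independently. In Taylor's formula, the linear term and the cross terms between groups have mean zero. Hence
$$\Psi(\delta)\le\mathbb E_k\Psi(k/\sqrt n)+\tfrac K2\mathbb E_k\|k-z\|_2^2\le\ln Z+\mathbb E_k\big[L(k)+\tfrac K2\|k-z\|_2^2\big].$$
Summing (5) over the groups finishes the proof. $\square$

The following two propositions describe the loss function.

**Proposition 1.** *For every $\delta$, with $v=X\delta$,*
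$$\frac1{20n}\sum_ih(v_i)\le D(\delta)\le\|v\|_n^2,\qquad\Delta(\delta)=D(\delta)-\frac1n\sum_i\varepsilon_iv_i.$$

**Proof.** With $u_i=X_i\bar\beta\in[-1,1]$, $D(\delta)$ is the average of $b(u_i+v_i)-b(u_i)-b'(u_i)v_i$. We have $b''\le1/4$ everywhere and $b''\ge1/10$ on $[-2,2]$. This gives the upper bound, and the lower bound for $|v_i|\le1$. Convexity extends the lower bound to $|v_i|>1$. The identity follows from the definition of $f$. $\square$

Linear growth of $D$ is useful only if the noise cannot cancel it. This needs proof, because $X\delta$ may be concentrated on a few rows chosen after seeing the labels. We approximate the level sets of $X\delta$ by Maurey's sampling method [17], with an accuracy adapted to each level. Such multiscale approximations also appear in proofs of the restricted isometry property [18].

**Proposition 2.** *With probability at least $1-3/d$, all $\delta\in\mathbb R^d$ satisfy*
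$$\Delta(\delta)\ge-C_0\lambda_*\Omega(\delta)-2\tau^2,\tag{6}$$
$$\Delta(\delta)\ge\tfrac12D(\delta)-C\big[\lambda_*\Omega(\delta)+\tau^2+\tau^2\|\delta\|_1^2\ln n\big].\tag{7}$$

**Proof.** The variable $e^{-n\Delta(\delta)}$ is a likelihood ratio and has mean one. Lemma 2 with $\Psi=-n\Delta$ and $M=X^TX/(4n)$ gives (6) with probability at least $1-1/d$.

For (7), put $\kappa=1/480$ and $v=X\delta$. Fix an odd $C^2$ function $g$ such that $g(t)=t$ on $[-1,1]$, $0\le g'\le1$, and $g$ is constant on $[2,\infty)$. Then $g^2\le4h$.

*The bounded part.* Hoeffding's lemma gives $\mathbb Ee^{a\varepsilon_i}\le e^{a^2/8}$. Thus Lemma 2 applies to
$$\Psi(\delta)=8\kappa\sum_i\big[\varepsilon_ig(v_i)-\kappa g(v_i)^2\big],$$
with $M$ an absolute multiple of $X^TX/n$. With probability at least $1-1/d$, for all $\delta$,
$$\frac1n\sum_i\varepsilon_ig(v_i)\le\frac{4\kappa}n\sum_ih(v_i)+C\lambda_*\Omega(\delta)+C\tau^2.\tag{8}$$

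*The unbounded part.* Let $\mathcal A_k$ consist of the sets $\{i:w_i>x\}$, where $x\in\mathbb R$ and $w$ is an average of $k$ signed columns of $X$, with repetitions allowed. Then $|\mathcal A_k|\le(2d)^k(n+1)$. For a fixed set $A$,
$$\mathbb P\Big(\Big|\sum_{i\in A}\varepsilon_i\Big|>\kappa|A|+\frac x{8\kappa}\Big)\le2e^{-x}.$$
Take $x=\ln(2^{k+1}d|\mathcal A_k|)$ and a union bound. With probability at least $1-1/d$,
$$\Big|\sum_{i\in A}\varepsilon_i\Big|\le\kappa|A|+C(k\ln d+\ln n)\qquad\text{for all }k\ge1,\ A\in\mathcal A_k.\tag{9}$$

Fix $\delta$, let $B=\|\delta\|_1$, and let $1\le u<B$. The vector $v/B$ is a convex combination of signed columns. Sample $k=\lceil2B^2\ln(4n)/(\kappa u)^2\rceil$ columns from this combination. By Hoeffding's inequality, their average $w$ satisfies $\|Bw-v\|_\infty\le\kappa u$ with probability at least $1/2$. Fix such a $w$.

The set $A=\{i:Bw_i>u\}$ differs from $\{i:v_i>u\}$ only at indices with $|v_i-u|\le\kappa u$. Therefore (9) gives
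$$\Big|\sum_{i:v_i>u}\varepsilon_i\Big|\le\#\{i:|v_i-u|\le\kappa u\}+\kappa\,\#\{i:v_i>(1-\kappa)u\}+\frac{CB^2\ln d\ln n}{u^2}.$$
This also holds for $u\ge B$, when the sum is empty.

Integrate over $u\ge1$. An index $i$ contributes to the two counts only if $v_i\ge1/2$, and its total contribution is then at most
$$v_i\Big(\frac1{1-\kappa}-\frac1{1+\kappa}+\frac\kappa{1-\kappa}\Big)\le4\kappa v_i\le8\kappa h(v_i).$$
Apply the same argument to $-\delta$, and use the identity
$$t-g(t)=\int_1^\infty(1-g'(u))\big(\mathbf 1_{\{t>u\}}-\mathbf 1_{\{-t>u\}}\big)\,du.$$
We obtain
$$\sum_i\varepsilon_i\big(v_i-g(v_i)\big)\le8\kappa\sum_ih(v_i)+CB^2\ln d\ln n.$$
By Proposition 1, $12\kappa\,n^{-1}\sum_ih(v_i)\le D(\delta)/2$. Together with (8), this proves (7). $\square$

We use the following form of the GREC of [4]. It has the cone constant 3, as is usual with noisy data, and the Euclidean norm on the right-hand side.

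**Definition 1.** *The design satisfies the GREC with modulus $\phi>0$ if $\|X\delta\|_n\ge\phi\|\delta\|_2$ for all $\delta\in\mathcal C$.*

We have $h(t)=t^2/\max\{1,|t|\}$ and $\|X\delta\|_\infty\le\|\delta\|_1$. Under the GREC, Lemma 1 and Proposition 1 therefore give
$$D(\delta)\ge\frac{\phi^2}{80}H(\|\delta\|_2)\qquad(\delta\in\mathcal C).\tag{10}$$
The radius at which this growth balances the penalty is the positive solution of $H(\rho_\lambda)=\lambda W\rho_\lambda^q$, namely
$$\rho_\lambda=\max\big\{(\lambda W)^{1/(2-q)},\ (\lambda W\sqrt s)^{1/(1-q)}\big\}.$$
By (3), $\rho_{\lambda_*}=\rho$. Finally, define the level set
$$\mathrm{Lev}_\lambda=\{\beta:\ f(\beta)+\lambda\Omega(\beta)\le f(\bar\beta)+\lambda\Omega(\bar\beta)\}.$$
Unlike [7], we keep $f(\bar\beta)$ on the right, so that this set contains every global minimizer of (1).

**Theorem 1.** *Assume (A1), (A2) and the GREC, and let $n\ge n_0$ and $3\le d\le\exp(n^{q/8})$. There is a constant $C_*$ such that the following holds with probability at least $1-3/d$. For every $\lambda\ge C_*\lambda_*$ with $\rho_\lambda\le1$, every $\beta\in\mathrm{Lev}_\lambda$ satisfies the oracle inequality and the global recovery bound*
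$$D(\beta-\bar\beta)+\lambda\Omega(\beta-\bar\beta)\le CH(\rho_\lambda),\qquad\|\beta-\bar\beta\|_2\le C\rho_\lambda.\tag{11}$$

**Proof.** Work on the event of Proposition 2, with $C_*=\max\{8,4C_0\}$. Note that $\eta\le\rho_\lambda$ and $\tau^2\le\eta^2\le H(\rho_\lambda)$. For $\delta=\beta-\bar\beta$, subadditivity gives
$$\Delta(\delta)+\lambda\Omega(\delta_{\mathcal S^c})\le\lambda\Omega(\delta_{\mathcal S}).\tag{12}$$
With (6), this yields $\frac34\lambda\Omega(\delta_{\mathcal S^c})\le\frac54\lambda\Omega(\delta_{\mathcal S})+2\tau^2$.

If $\delta\notin\mathcal C$, it follows that $\lambda\Omega(\delta)\le8\tau^2$, and hence $\sum_i\|\delta_{\mathcal G_i}\|_2\le\Omega(\delta)^{1/q}\le\tau$. Then $\|\delta\|_2\le\tau$ and, by (A1), $D(\delta)\le\|X\delta\|_n^2\le\tau^2$. So (11) holds in this case.

Suppose now that $\delta\in\mathcal C$. From $\rho\le\rho_\lambda\le1$ we get $\eta^4s\le1$, and then $\eta^6\le\tau^2$ by (3). Consequently,
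$$\eta^q\ln d\ln n\le n^{-q/48}\ln n.$$
Let $K\ge1$ be a constant to be chosen, put $R=K\rho_\lambda$, and take $n_0$ so large that the last expression is at most $K^{-2}$.

Consider any $\delta'\in\mathcal C$ with $\|\delta'\|_2\le R$ and $\Delta(\delta')\le\lambda\Omega(\delta')$. By Lemma 1 and (3),
$$\lambda\Omega(\delta')\le4\lambda WR^q,\qquad\tau^2\|\delta'\|_1^2\ln n\le16\eta^2R^2\ln d\ln n\le16\eta^{2-q}R^q.$$
Since $\eta^{2-q}\le\lambda W$, inequality (7) gives
$$D(\delta')+\lambda\Omega(\delta')\le C_1K^qH(\rho_\lambda),\tag{13}$$
where $C_1$ does not depend on $K$.

If $\|\delta\|_2>R$, take $\delta'=x\delta$ with $x=R/\|\delta\|_2<1$. Convexity and (12) give
$$\Delta(\delta')\le x\lambda\Omega(\delta)\le\lambda\Omega(\delta'),$$
so (13) applies. But (10) gives $D(\delta')\ge\phi^2KH(\rho_\lambda)/80$, which is a contradiction once $K^{1-q}>80C_1/\phi^2$. Hence $\|\delta\|_2\le R$, and (13) with $\delta'=\delta$ completes the proof. $\square$

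**Remark 1.** For $p=2$, the recovery bound reads
$$\|\beta-\bar\beta\|_2^2\le CS\Big[\lambda^{\frac2{2-q}}+\big(\lambda S\sqrt m\big)^{\frac2{1-q}}\Big].$$
The first term has the least squares exponent of [4]. The second comes from the linear growth of the loss. For any $p$, if $\|X\delta\|_n\le\|\delta\|_2$ on all of $\mathcal C$, the proof also gives $\|X(\beta-\bar\beta)\|_n\le C\rho_\lambda$.

## 3. Construction of the Design

From now on we assume
$$S\ge3,\qquad n\ge n_0,\qquad n^2\le d\le\exp(n^{q/8}),\qquad\eta\le c_0,\tag{14}$$
with $n_0$ large and $c_0$ small. Put $N=\lfloor n/4\rfloor\ge n/5$. By (3), $s\le N$. The design is block diagonal:
$$X=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad U\in\mathbb R^{(n-N)\times s},\qquad V\in\{\pm1\}^{N\times(d-s)}.\tag{15}$$
The block $U$ will cause a large error when $\lambda$ is large, and the block $V$ will do so when $\lambda$ is small.

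To define $U$, put $S_-=\lfloor S/3\rfloor$, $S_+=S-S_-$ and $\alpha=S_+/S_-\in[2,4]$. Let $z\in\mathbb R^s$ have entries $1$ on $S_+$ groups and $-\alpha$ on the others. Then $z$ is orthogonal to the all-ones vector $\mathbf 1$, with $\|z\|_2^2=\alpha s$ and $\|z\|_1\le2s$. Hence the orthogonal projection $\Pi$ onto $\{\mathbf 1,z\}^\perp$ satisfies $\|\Pi x\|_\infty\le4\|x\|_\infty$.

Let $Q$ be an $s\times s$ orthogonal matrix with entries bounded by $\sqrt{2/s}$, such as the discrete cosine matrix, and let $\nu=\lfloor N/s\rfloor$. The matrix $U$ consists of:

- $\nu$ rows equal to $\mathbf 1^T/6$, which we call the *exceptional rows*;
- $\nu s$ rows equal to $z^T/(6\|z\|_2)$;
- $\nu$ copies of the matrix $\sqrt s\,Q\Pi/6$;
- zero rows in the remaining positions.

All entries lie in $[-1,1]$, and
$$U^TU=\frac{\nu s}{36}I,\qquad\frac n{10}\le\nu s\le\frac n4.\tag{16}$$
Thus the columns of $U$ are orthogonal, although only the exceptional rows depend on the direction $\mathbf 1$.

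To choose $V$, we use two published results. In both, $A$ is an $N_1\times N_2$ matrix of independent uniform signs, and the constants are absolute.

**(F1)** (Matrix deviation inequality [19].) For bounded $T\subset\mathbb R^{N_2}$ and a standard Gaussian vector $\xi$,
$$\mathbb E\sup_{x\in T}\big|\|Ax\|_2-\sqrt{N_1}\|x\|_2\big|\le Cw(T),\qquad w(T):=\mathbb E\sup_{x\in T}|\xi^Tx|.$$

**(F2)** ([20]; see [21], Theorem 1.2.) If $N_2\ge CN_1$, then with probability at least $1-2\exp(-c\sqrt{N_1N_2})$, the convex hull of the signed columns of $A$ contains $c\big(B_\infty\cap\sqrt{\ln(eN_2/N_1)}\,B_2\big)$. Here $B_\infty$ and $B_2$ are the unit balls in $\mathbb R^{N_1}$.

Part (c) below is a quotient property for the penalty. For the $l_q$ quotient property in compressed sensing, see [22].

**Lemma 3.** *Under (14), there are a constant $C_2$ and a sign matrix $V$ with the following properties.*

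*(a) $\big|\|V\beta\|_2/\sqrt N-\|\beta\|_2\big|\le1/4$ whenever $\|\beta\|_2\le1$ and $\Omega(\beta)\le4W$. If $m=1$, this also holds whenever $\|\beta\|_2\le1$ and $\|\beta\|_1\le4\sqrt S$.*

*(b) For some integer $k\in[\tau^{-2},C\tau^{-2}]$ and every $\zeta\in\{\pm1\}^N$, there is a vector $\beta^{(0)}$ with at most $k$ nonzero entries, $\|\beta^{(0)}\|_1\le C/\tau$ and $\|\zeta-V\beta^{(0)}\|_2\le\sqrt N/2$.*

*(c) For every $\zeta\in\{\pm1\}^N$, there is $\beta^\circ$ with $V\beta^\circ=\zeta$ and $\lambda_*\Omega(\beta^\circ)\le C_2$.*

*(d) If $\lambda_*\Omega(\beta)\le C_2$ and $\|V\beta\|_2\ge\sqrt N$, then $\|\beta\|_2\ge c$.*

**Proof.** Draw $V$ uniformly. We use at most five events, each of probability at least $0.9$, so they can occur together.

*Part (b).* Put $\|x\|_*=\max\{\|x\|_\infty,\|x\|_2/\sqrt{\ln d}\}$. Since $(d-s)/N\ge\sqrt d$, on the event in (F2) every $x\in\mathbb R^N$ equals $C\|x\|_*$ times a convex combination of signed columns. Sampling $k$ columns from this combination gives an approximation whose error has expected $\|\cdot\|_*$-norm at most
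$$C\|x\|_*\big(\sqrt{\ln n}+\tau^{-1}\big)/\sqrt k.$$
By (14), $\ln n\le\tau^{-2}$. Take $k=\lceil C'\tau^{-2}\rceil$ with $C'$ large. Then every $x$ admits a $k$-sparse $\beta$ with
$$\|\beta\|_1\le C\|x\|_*,\qquad\|x-V\beta\|_*\le\|x\|_*/2.\tag{17}$$
Since $\|\zeta\|_*=\sqrt{N/\ln d}\le1/\tau$, this proves (b).

*Part (c).* Apply (17) repeatedly to the residuals. This gives $\zeta=V\sum_{j\ge0}\beta^{(j)}$, where $\beta^{(j)}$ is $k$-sparse and $\|\beta^{(j)}\|_1\le C2^{-j}/\tau$. Hence
$$\Omega\Big(\sum_j\beta^{(j)}\Big)\le\sum_jk^{1-q}(C2^{-j}/\tau)^q\le C\tau^{q-2}.$$

For a second solution, let $V_0$ consist of the first $\lceil C''N/m\rceil$ groups of columns. Apply (F1) and Markov's inequality to $V_0^T$ and the unit sphere. For large $C''$, the smallest singular value of $V_0^T$ is at least $\sqrt N$ with probability at least $0.9$. Then $V_0\beta=\zeta$ has a solution with $\|\beta\|_2\le1$. By (4), its penalty is at most $Cm^{q/p-1}n^{1-q/2}$. The better of the two solutions proves (c).

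*Parts (a) and (d).* Let $T(x,u)=\{\beta:\|\beta\|_2\le x,\ \lambda_*\Omega(\beta)\le u\}$. Apply Lemma 2 to $\Psi(\beta)=\sqrt n\,\xi^T\beta-n\|\beta\|_2^2/2$, evaluate at $t\beta$, and use $\mathbb E\ln Z\le1$. For every $t>0$,
$$\frac{w(T(x,u))}{\sqrt n}\le\frac{tx^2}2+Ct^{q-1}u+\frac1{nt}.\tag{18}$$
For $x=1$, $u=4\eta^{2-q}$ and $t=\eta$, the right-hand side is at most $C\eta$. When $m=1$, the second set in (a) also has $w\le C\sqrt{S\ln d}=C\eta\sqrt n$. For small $c_0$, (F1) and Markov's inequality give (a).

For $u=C_2$, $x\le1$ and $t=1/x$, the right-hand side of (18) is at most $Cx^{1-q}$. If $x$ is a sufficiently small constant, then with probability at least $0.9$, all $\beta\in T(x,C_2)$ satisfy $\|V\beta\|_2<\sqrt N$. This proves (d). $\square$

**Proposition 3.** *The design (15) satisfies (A1) and*
$$\tfrac1{25}\|\delta\|_2\le\|X\delta\|_n\le\|\delta\|_2\qquad(\delta\in\mathcal C).\tag{19}$$
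*If $m=1$, these inequalities hold whenever $\|\delta\|_1\le4\sqrt S\|\delta\|_2$.*

**Proof.** Let $\delta=(\delta_U,\delta_V)$ have norm one. By Lemma 1, or by the hypothesis when $m=1$, Lemma 3(a) applies to $\delta_V$. With (16), this gives $\|X\delta\|_n^2\le1/144+25/64<1$.

If $\|\delta_V\|_2\ge1/2$, then $\|X\delta\|_n^2\ge N/(16n)\ge1/80$. Otherwise $\|\delta_U\|_2^2\ge3/4$, and $\|X\delta\|_n^2\ge1/480$. Finally, vectors supported on one group belong to $\mathcal C$, so (A1) holds. $\square$

## 4. Worst-Case Examples

Both examples use the design (15) and a parameter
$$\bar\beta=(az,0),\qquad a=t/\sqrt s,\qquad0<t\le1.\tag{20}$$
Each true logit is $0$ or $t\sqrt\alpha/6$, so (A2) holds. The objective separates over the two blocks. A global minimizer $\hat\beta=(\hat\beta_U,\hat\beta_V)$ therefore minimizes each part, and we write $\hat\delta=\hat\beta-\bar\beta$.

The idea is to subtract $a\mathbf 1$ from the first block. This removes at least two thirds of the active groups and changes the loss only on the exceptional rows.

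### 4.1. Example for $l_{p,q}$ Regularization

**Theorem 2.** *Assume (14), and put $\bar\rho=\min\{1,\rho\}$. There is a pair $(X,\bar\beta)$ satisfying (A1), (A2) and (19) with the following property. With probability at least $1-2d^{-c}$, for every $\lambda>0$, every global minimizer of (1) satisfies*
$$\|\hat\delta\|_2\ge c\bar\rho,\qquad\|X\hat\delta\|_n\ge c\bar\rho,\qquad D(\hat\delta)\ge cH(\bar\rho).\tag{21}$$

**Proof.** Take $t=c_2\bar\rho$ in (20). We choose a small constant $c_1$ first and $c_2<1$ afterwards.

*Case 1: $\lambda<c_1\lambda_*$.* Let $\zeta_i=2y_i-1$ on the rows of $V$, and let $\mu=\zeta^TV\hat\beta_V/N$ be the average fitted margin. The loss of such a row is $b(-\zeta_iV_i\beta_V)$. Use Jensen's inequality and compare $\hat\beta_V$ with $x\beta^\circ$ from Lemma 3(c). For every $x>0$,
$$\frac Nn\,b(-\mu)+\lambda\Omega(\hat\beta_V)\le\frac Nn\,b(-x)+\frac\lambda{\lambda_*}C_2x^q.$$
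For small $c_1$, the choice $x=2$ forces $\mu\ge1$. The choice $x=\mu$ then gives $\lambda_*\Omega(\hat\beta_V/\mu)\le C_2$.

By the Cauchy–Schwarz inequality, $\|V\hat\beta_V/\mu\|_2\ge\sqrt N$. Thus $\|X\hat\delta\|_n\ge c$, and Lemma 3(d) gives $\|\hat\delta\|_2\ge c$. Since $h(x)\ge|x|-1/4$, Proposition 1 gives
$$D(\hat\delta)\ge\frac N{20n}\Big(\mu-\frac14\Big)\ge c.$$
These bounds imply (21) for every label vector.

*Case 2: $\lambda\ge c_1\lambda_*$.* Let $Y$ be the sum of $\varepsilon_i=y_i-1/2$ over the exceptional rows. Since $\nu\le n/s$ and $t\ge c_2\tau$, Hoeffding's inequality gives
$$\mathbb P\big(|Y|>nt/\sqrt s\big)\le2e^{-2nt^2}\le2d^{-2c_2^2}.$$
Work on the complementary event, which does not depend on $\lambda$. Suppose that $\|\hat\delta_U\|_2\le12^{-1/q}t$. We show that $\hat\beta_U-a\mathbf 1$ has a smaller objective value.

First,
$$\Omega(az)-\Omega(az-a\mathbf 1)=a^qm^{q/p}\big[S_++S_-\alpha^q-S_-(1+\alpha)^q\big]\ge a^qm^{q/p}(S_+-S_-)\ge\frac{Wt^q}3.$$
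By subadditivity and (4), replacing $az$ with $\hat\beta_U$ changes this difference by at most $2\Omega(\hat\delta_U)\le Wt^q/6$. The penalty term therefore decreases by at least
$$\frac{\lambda Wt^q}6\ge\frac{c_1c_2^q}6\,\eta^{2-q}\bar\rho^{\,q}\ge\frac{c_1c_2^q}6H(\bar\rho),\tag{22}$$
where the last step uses $\bar\rho\le\rho$.

The exceptional rows have a common logit $x$, and their contribution to $f$ is
$$\psi(x)=\big[\nu(b(x)-x/2)-Yx\big]/n.$$
The shift changes $x$ by $\sqrt s\,t/6$, within the interval $|x|\le\sqrt s\,t/3$. On this interval,
$$|\psi'(x)|\le\min\Big\{\frac\nu n,\ \frac{\nu|x|/4+|Y|}n\Big\}\le\min\Big\{\frac1s,\ \frac{2t}{\sqrt s}\Big\}.$$
So the loss increases by at most $H(t)\le c_2H(\bar\rho)$. If $c_2^{1-q}<c_1/6$, this is less than (22), which contradicts optimality.

Hence $\|\hat\delta_U\|_2\ge c\bar\rho$, and (16) gives the second bound in (21). Since $D$ is a sum of nonnegative row terms, $D(\hat\delta)\ge D((\hat\delta_U,0))$. The third bound now follows from (10). $\square$

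Thus both inequalities of Theorem 1 are sharp at $\lambda=C_*\lambda_*$. Because Theorem 2 covers all $\lambda$ at once, it also applies to validation and to tuning that uses $\bar\beta$.

**Corollary 1.** *Assume (14), and fix $0<\phi\le1/25$. Let $\mathcal E$ be the supremum, over all $(X,\bar\beta)$ satisfying (A1), (A2) and the GREC with modulus $\phi$, of the median of*
$$\inf\{\|\hat\beta-\bar\beta\|_2:\ \hat\beta\text{ minimizes (1) for some }\lambda>0\}.$$
*Then $c\bar\rho\le\mathcal E\le C\bar\rho$. In particular, for fixed $q$ and $\phi$, $\mathcal E\to0$ if and only if*
$$n\gg(Sm)^{1/(2-q)}\,S\max\{m,m^\theta\ln d\}.$$

**Proof.** The lower bound is Theorem 2. For $\lambda=C_*\lambda_*$, we have $\rho\le\rho_\lambda\le C\rho$. If $\rho_\lambda\le1$, apply Theorem 1. Otherwise $\bar\rho\ge c$, and we take $\lambda=1$. Then $\Omega(\hat\beta)\le f(0)<1$, so $\|\hat\beta\|_2\le1$, while $\|\bar\beta\|_2\le1/\phi$. The last assertion follows from (2). $\square$

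The experiments of [7] use $q=1/2$ and $p\in\{1,2\}$. For these choices, the consistency threshold is $(Sm)^{2/3}S\max\{m,\ln d\}$ when $p=2$, and $(Sm)^{2/3}S\max\{m,m^{1/3}\ln d\}$ when $p=1$.

### 4.2. Example for General Concave Penalties

For $m=1$, the exponent $(3-q)/(2-q)$ decreases to $3/2$ as $q\to0$. We now show that other concave penalties cannot pass this limit when the error is measured on the logits. Consider
$$\min_\beta\ f(\beta)+\sum_jP(|\beta_j|),\tag{23}$$
where $P:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $P(0)=0$. A jump at zero is allowed. This class includes the LASSO, SCAD, MCP and $l_0$ penalties with all their tuning parameters.

**Theorem 3.** *Let $m=1$, so that $\eta^2=S\ln d/n$. Assume (14) with $q=1/2$, and let $S^2\ln d\ge C_3n$, where $C_3$ is a large absolute constant. There is a pair $(X,\bar\beta)$ satisfying (A2) and the conclusions of Proposition 3 with the following property. With probability at least $1-(\ln d)^{-1/2}$, for every $P$ as above, every global minimizer of (23) satisfies*
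$$\|X\hat\delta\|_n\ge c\min\Big\{1,\ \frac{S^{3/2}\ln d}n\Big\}.$$
*For the LASSO penalties $P(x)=\lambda x$, the same statement holds, with another $\bar\beta$, for the lower bound $\|X\hat\delta\|_n\ge c$.*

**Proof.** Take $t=c_2\min\{1,\eta^2\sqrt S\}$ in (20), where $c_2=c_1/12$ and $c_1$ is a new small constant. For small $c_0$ and large $C_3$, we have $t\ge\eta$, and hence $a\ge\tau$.

*Case 1: $P(\tau)<c_1\tau^2$.* Let $\zeta$ be as before, and take $\beta^{(0)}$ from Lemma 3(b). By concavity, the penalty of $2\beta^{(0)}$ is at most $kP(C\tau)\le Cc_1$. The inequality
$$b(-x)\le\ln2-\tfrac12+\tfrac18(x-2)^2$$
shows that its average loss on the rows of $V$ is at most $\ln2-3/8$. For small $c_1$, the average loss of $\hat\beta_V$ is therefore at most $\ln2-1/4$. Since $b$ is 1-Lipschitz, $\|V\hat\beta_V\|_1\ge N/4$. Thus $\|X\hat\delta\|_n\ge c$.

*Case 2: $P(\tau)\ge c_1\tau^2$.* Let $e$ be the orthogonal projection of the noise on the rows of $U$ onto the range of $U$. Then $\mathbb E\|e\|_2^2\le S/4$. By (16), the diagonal entries of the projection are at most $360S/n$. Hoeffding's inequality gives, for small $c_0$,
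$$\mathbb P(|e_i|>1/20)\le2\exp(-cn/S)\le2d^{-2}.$$
So with probability at least $1-(\ln d)^{-1/2}$, we have both $\|e\|_\infty\le1/20$ and $\|e\|_2^2\le S\sqrt{\ln d}$.

On this event, $h(x)/20-e_ix\ge-5e_i^2$ for all $x$. For $v=U\delta_U$ we have $\varepsilon^Tv=e^Tv$, so Proposition 1 gives
$$\Delta((\delta_U,0))\ge-5\eta^2/\sqrt{\ln d}\qquad\text{for all }\delta_U.$$
Also $\Delta((-a\mathbf 1,0))\le t/\sqrt S$, because only the exceptional rows change. Replacing $\hat\beta_U$ with $az-a\mathbf 1$ thus increases the loss by at most
$$t/\sqrt S+5\eta^2/\sqrt{\ln d}.\tag{24}$$

Suppose that $\|\hat\delta_U\|_2\le t/6$, so that $\|\hat\delta_U\|_1\le aS/6$. Concavity and monotonicity give
$$P(|x+u|)\ge P(|x|)-P(a)|u|/a\qquad(|x|\ge a).$$
The penalty of $\hat\beta_U$ is therefore at least that of $az$ minus $SP(a)/6$. By subadditivity, the penalty of $az$ exceeds that of $az-a\mathbf 1$ by at least $(S_+-S_-)P(a)\ge SP(a)/3$. The replacement thus lowers the penalty by at least
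$$SP(a)/6\ge c_1\eta^2/6.$$
For large $n$, this exceeds (24), which contradicts optimality. Hence $\|\hat\delta_U\|_2>t/6$, and (16) proves the first claim.

For the LASSO, take $t=1$. Case 1 is unchanged. In Case 2, $SP(a)/6\ge c_1\eta/6$, which exceeds (24) when $n$ and $C_3$ are large, since $\eta^2S\ge C_3$. $\square$

**Remark 2.** These lower bounds concern the estimators (1) and (23). They are not limits for all estimators. Suppose that the bound on the logits is known, and add the constraint $\|X\beta\|_\infty\le1$ to (1), as Kwemou [11] does for the group LASSO. Then $v=X(\beta-\bar\beta)$ satisfies $|v_i|\le2$, so $v_i=2g(v_i/2)$. Applying (8) to $\delta/2$ proves (7) without its last term. Moreover, $D(\delta)\ge\|X\delta\|_n^2/40$. For $\lambda=C_*\lambda_*$, the two cases in the proof of Theorem 1 then give
$$\|\hat\delta\|_2^2\le C\big(\eta^{2-q}\|\hat\delta\|_2^q+\eta^2\big),$$
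and so $\|\hat\delta\|_2\le C\eta$ with probability at least $1-3/d$.

## 5. Conclusions

Under (A1), (A2), the GREC and the range (14), the best-tuned $l_{p,q}$-regularized logistic model has worst-case error of order $\min\{1,\rho\}$. Once $\eta\sqrt{Sm}$ exceeds one, the error is governed by the balance between a linear loss and a sublinear penalty. This explains both the advantage of $q<1$ over the LASSO and the gap to the usual rate $\eta$. The upper bound holds for every admissible design, and an example with orthogonal active columns attains it.

The constants depend on $q$, and the examples have equal group sizes and no intercept. Theorem 1 applies to any computed point that lies in the level set, but we do not prove that ADMM or another efficient method reaches this set. Whether the threshold of Corollary 1 is attained by an efficiently computable stationary point of (1) remains open.
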